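\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\Fb}{\overline{F_3}}
\newcommand{\e}{\varepsilon}

\title{Exact Deblurring of 2D Bar Codes by Binary\\ Anisotropic Total Variation Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study anisotropic total variation with an $L^1$ deconvolution fidelity term, minimized over binary images. Choksi, van Gennip and Oberman proved that an unblurred 2D bar code of $X$-dimension $\omega$ is recovered when the fidelity parameter $\lambda$ exceeds $4/\omega$, and stated the same for their convex deblurring functional with any kernel. We show that the second statement is false, and we prove exact recovery under a binary constraint. If the kernel is supported in a square of side $s\le\omega/2$, every bar code is recovered for $\lambda>4/(\omega-s)$. The size $\omega/2$ is critical: beyond it there are kernels for which no $\lambda$ serves all bar codes. For matrix codes, QR codes included, the optimal threshold $4/\omega$ holds when $s\le\omega/4$. For narrow kernels, impulse noise of local density $\rho$ raises it to exactly $4/(\omega(1-2\rho))$. Finally, each bar code is recovered from each kernel once $\lambda$ is large enough, with an error that is linear in the noise.
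\end{abstract}

\section{Introduction}

This paper concerns the exact recovery of a 2D bar code from a blurred scan by energy minimization. We model a bar code as the characteristic function $z$ of a finite union of bounded axis-parallel rectangles, and denote the set of these functions by $\B$. We write $z\in\B_\omega$ if, on almost every horizontal and vertical line, the jumps of $z$ are at least $\omega$ apart. In other words, the $X$-dimension is at least $\omega$. We write $z\in\G_\omega$ if $z\in\B$ is constant on the cells of a grid of horizontal and vertical lines in which consecutive parallel lines are at least $\omega$ apart. Matrix codes with module size $\omega$, such as QR codes, belong to $\G_\omega$. Clearly $\G_\omega\subset\B_\omega$, and every bar code lies in $\G_\omega$ for some $\omega>0$.

A \emph{kernel} is a nonnegative $k\in L^1(\R^2)$ with $\int k=1$. It has \emph{width} $s$ if it is supported in an axis-parallel square of side $s$. We denote the anisotropic total variation by
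\[
P(u):=\int_{\R^2}|u_x|+|u_y|.
\]
Given a signal $f\in L^1(\R^2)$ and $\lambda>0$, we consider two variants of the Rudin--Osher--Fatemi model \cite{ROF}, named in keeping with \cite{CGO}.
\begin{itemize}
\item \emph{Convex deblurring}:
\[
F_3(u):=P(u)+\lambda\|k*u-f\|_1,\qquad u\in BV(\R^2).
\]
\item \emph{Binary deblurring}:
\[
\Fb(u):=P(u)+\lambda\|k*u-f\|_1,\qquad u\in\A:=BV(\R^2;\{0,1\}).
\]
Competitors in $\A$ need not be bar codes, and no grid is prescribed for them.
\end{itemize}
A functional is \emph{faithful} to $z$ at $\lambda$ if $z$ is its unique minimizer for $f=k*z$.

Choksi, van Gennip and Oberman \cite[Corollaries 4.2 and 5.5]{CGO} proved that without blur both functionals are faithful to every $z\in\B_\omega$ for $\lambda>4/\omega$. Their Theorem 6.5 asserts the same for $F_3$ with an arbitrary kernel. Among their open problems are the use of the binary constraint in $F_3$ and the dependence of the threshold on noise. We address the following questions.
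\begin{enumerate}
\item Is $F_3$ faithful to all bar codes?
\item Up to which kernel width is $\Fb$ faithful to all of $\B_\omega$ at a single value of $\lambda$?
\item Does the threshold $4/\omega$ survive blurring, and how does noise change it?
\item What remains true for wide kernels?
\end{enumerate}

The answer to Question 1 is no. Two squares touching at a corner, a pattern found throughout QR codes, are not recovered for any kernel or any $\lambda$ (Lemma~\ref{lem:convex}). So \cite[Theorem 6.5]{CGO} is false, and our results on $\Fb$ take its place.

Question 2 is settled by Theorem~\ref{thm:main}. For every kernel of width $s\le\omega/2$, the functional $\Fb$ is faithful to all of $\B_\omega$ when
\[
\lambda>\frac4{\omega-s}.
\]
For every $s>\omega/2$ there is a kernel of width $s$ for which no $\lambda$ has this property.

Question 3 is treated in Theorem~\ref{thm:grid} and Corollary~\ref{cor:grid}. On $\G_\omega$ the threshold is exactly $4/\omega$ for every kernel of width $\omega/4$. If the width is $\omega/n$, with $n$ an integer, and the signal is corrupted arbitrarily on a set of local density $\rho<1/2$, then recovery is still exact for
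\[
\frac4{\omega(1-2\rho)}<\lambda\le\frac n\omega,
\]
and the lower bound is sharp.

For Question 4, Theorem~\ref{thm:wide} and Corollary~\ref{cor:wide} show that $\Fb$ is faithful to \emph{every} bar code for \emph{every} kernel when $\lambda$ is large, with Lipschitz dependence on the signal. The threshold is uniform on $\G_\omega$ if $\hat k$ has no zeros at frequencies up to a fixed multiple of $1/\omega$.

The closest earlier result for a binary functional is one-dimensional. Choksi and van Gennip \cite{CG} proved faithfulness with an $L^2$ fidelity term and a narrow hat kernel; see \cite{E,ES,WSD} for related 1D results. In two dimensions, Dabrock \cite{D} characterized the minimizers without blur. Holler and Wirth \cite{HW} proved exact recovery by anisotropic total variation from low Fourier coefficients on the torus. Their problem is convex and allows gray values, but it requires a separated grid and jumps of one sign along each entire grid line. This excludes typical matrix codes, and they expected some such condition to be necessary. For binary images our results need no sign condition, and Theorem~\ref{thm:main} needs no grid. The recovery theory of \cite{DDP} concerns the isotropic total variation and smooth edges. Two-dimensional bar code deblurring is studied numerically in \cite{BDE,GAGC}.

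The recovery results in \cite{CGO,HW,DDP} rest on dual certificates attached to the true image. Lemma~\ref{lem:convex} rules out such a proof here. We instead compare $z$ with each competitor line by line, and show that the competitor pays in perimeter wherever the blur cancels part of its error.

\section{Minimizers of $F_3$}

\begin{lemma}\label{lem:convex}
Let $z=\chi_{[0,\omega]^2}+\chi_{[-\omega,0]^2}\in\G_\omega$ and $f=k*z$. For every kernel $k$ and every $\lambda>0$, the function $z$ fails to minimize $F_3$, even over $BV(\R^2;[0,1])$. The same holds if $P$ is replaced by any convex functional that agrees with $P$ on $\B$.
\end{lemma}
\begin{proof}
For $0<\e<\omega$ let $u_\pm=\chi_{[0,\omega]\times[\pm\e,\omega]}+\chi_{[-\omega,0]^2}$. Then $P(u_+)=P(z)-2\e$. Also $P(u_-)=P(z)$, because its two rectangles share a segment of length $\e$. By convexity $v=(u_++u_-)/2$ satisfies $P(v)\le P(z)-\e$. On the other hand
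\[
k*(v-z)=\tfrac12\big(k(\cdot+(0,\e))-k\big)*\chi_{[0,\omega]\times[0,\e]},
\]
which has $L^1$ norm $o(\e)$ by continuity of translations. Hence $F_3(v)<F_3(z)$ for small $\e$.
\end{proof}

\begin{remark}
The proof of \cite[Theorem 6.5]{CGO} uses, in Lemma 6.4 of that paper, the inequality $\|k*(gw)\|_1\le\|g\|_\infty\|k*w\|_1$. This can fail when $w$ changes sign. The results of \cite{CGO} without blur do not depend on it.
\end{remark}

The binary constraint can be replaced by a concave penalty, using the level set argument of \cite{CEN}.

\begin{lemma}\label{lem:penalty}
If $z$ is the unique minimizer of $\Fb$, then it is the unique minimizer of $F_3(v)+2\lambda\int v(1-v)$ over $BV(\R^2;[0,1])$.
\end{lemma}
\begin{proof}
Let $v^t=\chi_{\{v>t\}}$. Since $\int_0^1\|v^t-v\|_1\,dt=2\int v(1-v)$, the coarea formula gives
\[
\int_0^1\Fb(v^t)\,dt\le F_3(v)+2\lambda\int v(1-v).
\]
If the right side is at most $\Fb(z)$, then $v^t=z$ for almost every $t\in(0,1)$, so $v=z$.
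\end{proof}

\section{$\Fb$ and 2D bar codes}\label{sec:general}

From now on $z\in\B$ and $w:=u-z$. In the three lemmas of this section we assume $u\in\B$; Lemma~\ref{lem:approx} will remove this restriction. Call a line \emph{exceptional} if it contains an edge of $u$ or $z$. We only consider non-exceptional horizontal and vertical lines, and only evaluate functions at points lying on no exceptional line. If $N(u)$ is the number of jumps of $u$ on a line, then $P(u)$ is the integral of $N(u)$ over all horizontal lines plus its integral over all vertical lines.

Fix a line and a discrete set of \emph{nodes} on it which contains the jumps of $z$. A \emph{piece} is a maximal open interval that contains no node and on which $w\ne0$ almost everywhere. On a piece, $w=1-2z$ is constant. An endpoint of a piece $J$ is \emph{free} if it is not a node, and $\phi(J)\in\{0,1,2\}$ is the number of free endpoints. A node is \emph{bad} if it is an endpoint of two pieces, or if it is an endpoint of one piece and $z$ does not jump there. Let $\beta$ be the number of bad nodes.

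\begin{lemma}\label{lem:count}
On each line, $N(u)-N(z)=2\beta+2\sum_J(\phi(J)-1)$.
\end{lemma}
\begin{proof}
Let each piece place $+1$ at its free endpoints and $-1$ at its other endpoints, and place an additional $+2$ at each bad node. The total is the right side. We compare it pointwise with the left side. At a free endpoint only $u$ jumps. At a node that ends two pieces, $u=1-z$ on both sides, and the total placed is $0$. At a node that ends one piece, exactly one of $u,z$ jumps; the total placed is $-1$ if it is $z$ and $+1$ if it is $u$. At any other point $u$ jumps if and only if $z$ does.
\end{proof}

In the rest of this section the nodes are exactly the jumps of $z$. A \emph{gap} is the closed interval, possibly a single point, between two consecutive pieces on which $w$ has opposite signs. For $s>0$ and each line set
\[
L:=\sum_{\text{pieces }J}(|J|-s)_+,\qquad \Gamma:=\sum_{\text{gaps }G}(s-|G|)_+ .
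\]
We write $L^h,\Gamma^h$ for the integrals of these quantities over all horizontal lines, and $L^v,\Gamma^v$ for their integrals over all vertical lines.

\begin{lemma}\label{lem:line}
Let $z\in\B_\omega$ and $s\le\omega/2$. On each line,
\[
L-\Gamma\ge\frac{\omega-s}2\,\big(N(z)-N(u)\big).
\]
\end{lemma}
\begin{proof}
The gaps of length zero are the bad nodes. They contribute $s\beta\le(\omega-s)\beta$ to $\Gamma$.

Let $G$ be a gap with $0<|G|<s$. It contains a node because $w$ changes sign across it, and only one because $|G|<\omega$. So at least one endpoint of $G$ is a free endpoint of an adjacent piece. Assign $G$ to one such endpoint, and let $d_G\le|G|$ be the distance from that endpoint to the node. Then $G$ contributes at most $s-d_G$ to $\Gamma$.

By Lemma~\ref{lem:count} it now suffices to show, for each piece $J$, that
\begin{equation}\label{eq:piece}
(|J|-s)_+-\sum_G(s-d_G)\ge(\omega-s)(1-\phi(J)),
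\end{equation}
where the sum is over the $c\le\phi(J)$ gaps assigned to endpoints of $J$. If $c<\phi(J)$, the left side is at least $-cs\ge-(\omega-s)(\phi(J)-1)$. If $c=\phi(J)$, there are two nodes at distance $|J|+\sum_Gd_G$, so this number is at least $\omega$. The left side of \eqref{eq:piece} is then at least $\omega-s-cs\ge(\omega-s)(1-c)$.
\end{proof}

The next lemma carries the two-dimensional part of the argument. Long horizontal pieces can only be hidden by the blur if there are short vertical gaps.

\begin{lemma}\label{lem:window}
If $k$ has width $s$, then $\|k*w\|_1\ge L^h-\Gamma^v$ and $\|k*w\|_1\ge L^v-\Gamma^h$.
\end{lemma}
\begin{proof}
By symmetry we only prove the first inequality. Translating $k$, we may assume it is supported in $[0,s]^2$. Define the \emph{window}
\[
W_x:=(x_1-s,x_1)\times(x_2-s,x_2).
\]
Let $U_{\pm1}$ be the set of $x$ for which some horizontal cross-section of $W_x$ is contained in a piece with $w=\pm1$. These sets are finite unions of rectangles. With $p=\chi_{U_1}-\chi_{U_{-1}}$ we have $|p|\le1$, so
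\[
\|k*w\|_1\ge\int p\,(k*w)=\int k(t)\int p(a+t)\,w(a)\,da\,dt .
\]
Fix $t\in(0,s)^2$, so that $a\in W_{a+t}$. The inner integral equals
\[
\big|\{a:w(a)\ne0,\ a+t\in U_{w(a)}\}\big|-\big|\{a:w(a)\neq0,\ a+t\in U_{-w(a)}\}\big|.
\]
The first set contains every $a$ for which the horizontal cross-section of $W_{a+t}$ through $a$ lies in a piece. Each piece $J$ contains a set of such points of length $(|J|-s)_+$. So the first set has measure at least $L^h$.

If $a$ is in the second set, the vertical cross-section of $W_{a+t}$ through $a$ meets a horizontal piece with sign $-w(a)$. Thus $w$ takes both signs on this cross-section, which therefore contains a gap of the vertical line through $a$. For a given gap $G$ this happens for a set of $a_2$ of length $(s-|G|)_+$. So the second set has measure at most $\Gamma^v$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\omega,s>0$.
\begin{enumerate}
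\item If $s\le\omega/2$, $k$ is a kernel of width $s$, and $z\in\B_\omega$, then
\begin{equation}\label{eq:main}
P(z)-P(u)\le\frac4{\omega-s}\,\|k*(u-z)\|_1\qquad\text{for all }u\in\A.
\end{equation}
Consequently $\Fb$ is faithful to $z$ at every $\lambda>4/(\omega-s)$.
\item If $s>\omega/2$, there is a smooth kernel $k$ of width $s$ with the following property. For every $\lambda>0$, some $z\in\B_\omega$ fails to minimize $\Fb$ with $f=k*z$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} For $u\in\B$, add the two inequalities of Lemma~\ref{lem:window} and use Lemma~\ref{lem:line}:
\[
2\|k*w\|_1\ge(L^h-\Gamma^h)+(L^v-\Gamma^v)\ge\frac{\omega-s}2\big(P(z)-P(u)\big).
\]
Lemma~\ref{lem:approx} extends this to $\A$. If $\lambda>4/(\omega-s)$ and $\Fb(u)\le\Fb(z)$, then \eqref{eq:main} forces $k*w=0$. Since $\hat k$ is real analytic and not identically zero, $w=0$.

\emph{Part 2.} We first find two periodic patterns with the same blur and different perimeters. Choose integers $M,j>0$ such that, with $\delta=\omega/M$, we have $\omega/2<j\delta<\min\{s,\omega\}$. Put $h=(j\delta,(M-j)\delta)$, so $0<h_2<h_1<s$. Take a smooth kernel $\eta$ supported in $[0,s-h_1]^2$, and let
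\[
k=\tfrac12\big(\eta+\eta(\cdot-h)\big).
\]
Index the pixels $[a\delta,(a+1)\delta)\times[b\delta,(b+1)\delta)$ by $(a,b)\in\mathbb Z^2$. Let $z_\infty$ be the characteristic function of the pixels with $\lfloor(a+b)/M\rfloor$ even, which form diagonal staircase stripes. Let $u_\infty$ be that of the vertical stripes where $\lfloor x_1/h_1\rfloor$ is even. Translation by $h$ exchanges black and white in both patterns, so
\[
k*z_\infty=k*u_\infty=\tfrac12 .
\]
Their perimeters per unit area are $2/\omega$ and $1/h_1<2/\omega$, respectively.

It remains to truncate $z_\infty$ without reducing its $X$-dimension. For $m\ge1$ let $S_m$ consist of the stripe
\[
2mM\le a+b<(2m+1)M,\qquad a,b<3mM,
\]
the $M\times M$ block
\[
-mM<a\le(1-m)M,\qquad(3m-1)M\le b<3mM,
\]
and the reflection of this block in the diagonal $a=b$. The set $S_m$ occupies the rows $-mM<b<3mM$, meets each of them in one interval of at least $M$ pixels, and satisfies $a+b<(2m+1)M$. If $m'>m$, the two blocks of $S_{m'}$ avoid these rows. Hence in these rows $S_{m'}$ satisfies $a+b\ge(2m+2)M$, and at least $M$ pixels separate it from $S_m$. The same holds for columns by symmetry. Therefore $z_\ell:=\chi_{S_1\cup\dots\cup S_\ell}\in\B_\omega$.

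Let $T_\ell$ be the triangle with vertices $0$, $\ell\omega(-1,3)$ and $\ell\omega(3,-1)$, and let $u_\ell=u_\infty\chi_{T_\ell}\in\A$. Outside a neighborhood of $\partial T_\ell$ whose width does not depend on $\ell$, we have $z_\ell=z_\infty\chi_{T_\ell}$. Thus
\[
P(z_\ell)-P(u_\ell)=\Big(\frac2\omega-\frac1{h_1}\Big)|T_\ell|+O(\ell),\qquad\|k*(u_\ell-z_\ell)\|_1=O(\ell).
\]
Since $|T_\ell|=4\ell^2\omega^2$, for any fixed $\lambda$ the competitor $u_\ell$ has lower energy than $z_\ell$ when $\ell$ is large.
\end{proof}

\begin{remark}
Comparing $z=\chi_{[0,\omega]^2}$ with $u=0$ shows that the constant in \eqref{eq:main} is at least $4/\omega$ for every kernel. So it is optimal up to the factor $\omega/(\omega-s)\le2$. It cannot be replaced by $4/\omega$, however small $s$ is. Indeed, let $k$ be uniform on $[0,s]^2$, and let
\[
u=\chi_{[0,3\omega]^2},\qquad z=u-\chi_{[0,\e]^2}+\chi_{[-\omega,0]^2}\in\B_\omega .
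\]
Then $P(z)-P(u)=4\omega$. As $\e\to0$ we have $\e^{-2}k*w_+\to k$ in $L^1$, while $k*w_->0$ on $(0,s)^2$. Hence $\|k*w\|_1=\omega^2-\e^2+o(\e^2)<\omega^2$.
\end{remark}

\section{$\Fb$ and matrix bar codes}\label{sec:grid}

In this section $z\in\G_\omega$, $n\ge1$ is an integer, and $s=\omega/n$. We extend the grid of $z$ so that all its cells are bounded, and count the grid lines as exceptional. The nodes on a line are now its intersections with the grid lines. Put
\[
E(u):=P(u)-P(z)+\frac4\omega\|u-z\|_1 .
\]
This is the energy excess of $u$ in the unblurred problem at $\lambda=4/\omega$. We will show that it controls all cancellation caused by the blur.

Let $u\in\B$ and fix a line. For an interval $I=(y,y+s)$ and an interval $K=(\xi,\xi')$ between consecutive nodes, define
\[
\mu(I,K):=\frac1n\,\#\{i\in\{0,\dots,n-1\}:\ \xi+is<y\}\in[0,1].
\]
This is a staircase version of the piecewise linear vector field of \cite[Theorem 4.1]{CGO}. Note that $\mu=0$ if $\xi\in I$. Also $\mu=1$ if $\xi'\in I$, because $\xi'-\xi\ge ns$. The \emph{weight} $\theta(I)$ is the sum of the following contributions:
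\begin{itemize}
\item $1$ for each bad node in $I$;
\item $\mu(I,K)$ for each free right endpoint that lies in $I\cap K$;
\item $1-\mu(I,K)$ for each free left endpoint that lies in $I\cap K$.
\end{itemize}

\begin{lemma}\label{lem:weight}
On each line the following hold.
\begin{enumerate}
\item Suppose $I$ contains a node $\xi$. If $I$ meets pieces on both sides of $\xi$, or if $I$ meets a piece and $z$ does not jump at $\xi$, then $\theta(I)\ge1$.
\item $\displaystyle\int_\R\theta\big((y,y+s)\big)\,dy\le\frac s2\Big(N(u)-N(z)+\frac2\omega\int_\R|w|\Big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The interval $I$ contains at most one node. A piece that meets $I$ to the left of $\xi$ either ends at $\xi$ or has a free right endpoint in $I$, and that endpoint contributes $1$. The same is true on the right. If there is no such free endpoint, either hypothesis makes $\xi$ a bad node. This proves the first part.

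For $e\in[\xi,\xi']$ we compute
\[
m(e):=\int_{e-s}^e\mu\big((y,y+s),K\big)\,dy=\frac1n\sum_{i=0}^{n-1}\min\{s,(e-\xi-is)_+\}=\frac1n\min\{e-\xi,\omega\}.
\]
A free right endpoint $e\in K$ contributes $m(e)$ to the integral of $\theta$, and a free left endpoint contributes $s-m(e)$. Since $m(\xi)=0$ and $m(\xi')=s$, a piece $J=(e',e)\subset K$ contributes in every case
\[
s(\phi(J)-1)+m(e)-m(e')\le s\Big(\phi(J)-1+\frac{|J|}\omega\Big).
\]
Each bad node contributes $s$. Now sum and apply Lemma~\ref{lem:count}.
\end{proof}

\begin{lemma}\label{lem:cancel}
If $z\in\G_\omega$ and $k$ has width $\omega/n$, then for all $u\in\A$,
\[
0\le\|u-z\|_1-\|k*(u-z)\|_1\le\frac\omega n\,E(u).
\]
In particular $E\ge0$.
\end{lemma}
\begin{proof}
The first inequality is Young's. For the second we may assume $u\in\B$, by Lemma~\ref{lem:approx}, and that $k$ is supported in $[0,s]^2$. Write $W_x=I_1\times I_2$. For $a\in W_x$ let $\Theta_x(a)$ be the weight of $I_1$ on the horizontal line through $a$, plus the weight of $I_2$ on the vertical line through $a$. We claim that
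\begin{equation}\label{eq:cover}
\Theta_x(a)+\Theta_x(b)\ge1\qquad\text{whenever }a,b\in W_x,\ w(a)=1,\ w(b)=-1 .
\end{equation}
Since $z(a)\ne z(b)$, the two points lie in different cells. These cells share an edge or a vertex, because $s\le\omega$. Let $c=(b_1,a_2)$ and $c'=(a_1,b_2)$, both of which lie in $W_x$.

Suppose first that the cells share only a vertex. Then $z(c)=z(a)$ or $z(c)=z(b)$. The first part of Lemma~\ref{lem:weight} applies to the horizontal line through $a$ in the former case, and to the vertical line through $b$ in the latter. This gives \eqref{eq:cover}.

Otherwise we may assume, by the symmetry between the axes, that $a_1$ and $b_1$ lie in the same grid interval $K$. A horizontal grid line then separates $a,c$ from $b,c'$. If $w(c)\ne0$ or $w(c')\ne0$, the first part of Lemma~\ref{lem:weight} applies to the vertical line through $b$ or through $a$, respectively. If $w(c)=w(c')=0$, the horizontal pieces through $a$ and through $b$ each have a free endpoint between $a_1$ and $b_1$. One is a right endpoint and the other a left endpoint. Together they contribute $\mu(I_1,K)+1-\mu(I_1,K)=1$. This proves \eqref{eq:cover}.

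Let $\alpha_\pm=(k*w_\pm)(x)$. Multiply \eqref{eq:cover} by $k(x-a)w_+(a)\,k(x-b)w_-(b)$ and integrate in $a$ and $b$. We obtain
\[
\alpha_+\alpha_-\le\max\{\alpha_+,\alpha_-\}\int k(x-a)\Theta_x(a)\,da,
\]
and hence
\[
\min\{\alpha_+,\alpha_-\}\le\int k(t)\,\Theta_x(x-t)\,dt .
\]
For fixed $t$, the second part of Lemma~\ref{lem:weight}, integrated over all horizontal and all vertical lines, gives $\int\Theta_x(x-t)\,dx\le\frac s2E(u)$. Therefore
\[
\|w\|_1-\|k*w\|_1=2\int\min\{k*w_+,k*w_-\}\le sE(u).\qedhere
\]
\end{proof}

We now allow kernels with tails, and noise. The \emph{local density} of a measurable set $\Omega\subset\R^2$ is
\[
\rho_k(\Omega):=\sup_{y\in\R^2}\int_\Omega k(x-y)\,dx .
\]
Our treatment of the noise on $\Omega$ follows the proof of Logan's phenomenon in \cite{DS}.

\begin{theorem}\label{thm:grid}
Let $z\in\G_\omega$. Let $k$ be a kernel with mass at least $1-\tau>0$ in an axis-parallel square of side $\omega/n$. Let $f\in L^1(\R^2)$, $\rho_k(\Omega)\le\rho$ and $0<\lambda\le n/\omega$. Then for all $u\in\A$,
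\begin{equation}\label{eq:growth}
\Fb(u)-\Fb(z)\ge\Big(\lambda(1-2\tau-2\rho)-\frac4\omega\Big)\|u-z\|_1-2\lambda\|f-k*z\|_{L^1(\R^2\setminus\Omega)} .
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:cancel} to the normalized restriction of $k$ to the square, and Young's inequality to the rest of $k$. Since $E\ge0$, we get
\[
\|k*w\|_1\ge(1-2\tau)\|w\|_1-\frac\omega nE(u).
\]
Let $r=f-k*z$. The function $|k*w-r|-|r|$ is at least $-|k*w|$ on $\Omega$, and at least $|k*w|-2|r|$ elsewhere. By Fubini's theorem $\int_\Omega|k*w|\le\rho\|w\|_1$. Hence
\[
\|k*w-r\|_1-\|r\|_1\ge(1-2\tau-2\rho)\|w\|_1-\frac\omega nE(u)-2\|r\|_{L^1(\R^2\setminus\Omega)} .
\]
Multiply by $\lambda$ and add $P(u)-P(z)=E(u)-\frac4\omega\|w\|_1$. The remaining term $(1-\lambda\omega/n)E(u)$ is nonnegative.
\end{proof}

\begin{corol}\label{cor:grid}
Let $z\in\G_\omega$.
\begin{enumerate}
\item If $k$ has width $\omega/4$, then $\Fb$ is faithful to $z$ at every $\lambda>4/\omega$.
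\item Let $k$ have width $\omega/n$, and let $f\in L^1(\R^2)$ equal $k*z$ outside a set $\Omega$ with $\rho_k(\Omega)\le\rho<1/2$. Then $z$ is the unique minimizer of $\Fb$ whenever
\[
\frac4{\omega(1-2\rho)}<\lambda\le\frac n\omega .
\]
\end{enumerate}
Neither lower bound on $\lambda$ can be decreased, for any kernel.
\end{corol}
\begin{proof}
Take $n=4$, $\tau=\rho=0$, $\Omega=\emptyset$ and $\lambda=4/\omega$ in \eqref{eq:growth}. This gives $P(z)-P(u)\le\frac4\omega\|k*w\|_1$, and the first part follows as in Theorem~\ref{thm:main}. The second part is immediate from \eqref{eq:growth}.

For sharpness let $z=\chi_{[0,\omega]^2}$. Without noise, $\Fb(0)-\Fb(z)=\lambda\omega^2-4\omega$, which is negative for $\lambda<4/\omega$. Now let $\rho>0$ and $\lambda(1-2\rho)<4/\omega$. Choose $0<\rho'<\rho$ with $\lambda(1-2\rho')<4/\omega$. Let $\Omega_\e$ be the set where the fractional part of $x_1/\e$ is less than $\rho'$, and put $f=(1-\chi_{\Omega_\e})\,(k*z)$. For every $g\in L^1$ we have $\int_{\Omega_\e}g(x-y)\,dx\to\rho'\int g$ as $\e\to0$, uniformly in $y$. (This is clear for $g\in C_c$ and follows in general by density.) Thus $\rho_k(\Omega_\e)\le\rho$ for small $\e$, while
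\[
\Fb(0)-\Fb(z)\to\lambda(1-2\rho')\omega^2-4\omega<0 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:domino}
The width $\omega/4$ in the first part cannot be replaced by any $s>\omega/2$. In a finite checkerboard with cells of side $\omega$, exchange the colors of two horizontally adjacent interior cells. The perimeter drops by $6\omega$. Let $\omega/2<h<\min\{s,\omega\}$, and let $k=\frac12(\eta+\eta(\cdot-(h,0)))$ for a kernel $\eta$ of width $s-h$. Then $\|k*w\|_1\le\omega(2\omega-h)<\frac32\omega^2$.
\end{remark}

\section{Minimizers of $\Fb$ for arbitrary kernels}

Wide kernels are handled by comparison with a fixed band-limited kernel. We use the convention $\hat g(\zeta)=\int g(x)e^{-ix\cdot\zeta}\,dx$. Let $R=330/\omega$, and define the Fej\'er kernel
\[
\psi(x)=\psi_1(x_1)\psi_1(x_2),\qquad\psi_1(t)=\frac{1-\cos Rt}{\pi Rt^2}.
\]
It is bounded and continuous, and $\hat\psi$ is supported in $[-R,R]^2$.

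\begin{lemma}\label{lem:fejer}
For $z\in\G_\omega$ and $u\in\A$,
\[
P(u)-P(z)+\frac8\omega\|\psi*(u-z)\|_1\ge\frac2\omega\|u-z\|_1 .
\]
\end{lemma}
\begin{proof}
We have $\int_{|t|>\omega/16}\psi_1\le64/(\pi R\omega)<1/16$. So $\psi$ has mass at least $7/8$ in a square of side $\omega/8$. Apply Theorem~\ref{thm:grid} with $k=\psi$, $f=\psi*z$, $n=8$, $\tau=1/8$, $\rho=0$, $\Omega=\emptyset$ and $\lambda=8/\omega$.
\end{proof}

We need two classical facts. The first is Wiener's lemma \cite{RS}: if $k\in L^1$ and $\hat k$ has no zero on a compact set, then there is $h\in L^1$ with $\hat h\hat k=1$ on that set. The second is Bernstein's inequality \cite{Boas}: if $g\in L^1(\R)$ and $\hat g$ is supported in $[-R,R]$, then $\|g'\|_1\le R\|g\|_1$.

\begin{theorem}\label{thm:wide}
Let $z\in\G_\omega$ and let $k$ be any kernel. There is $\Lambda<\infty$ such that
\begin{equation}\label{eq:wide}
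P(u)-P(z)+\Lambda\|k*(u-z)\|_1\ge\frac1\omega\|u-z\|_1\qquad\text{for all }u\in\A .
\end{equation}
If $\hat k$ has no zero in $[-R,R]^2$, then $\Lambda$ can be chosen to depend only on $k$ and $\omega$. For the Gaussian kernel with covariance $\sigma^2 I$ one can take $\Lambda=\frac8\omega\,e^{R^2\sigma^2}$.
\end{theorem}
\begin{proof}
Suppose first that $\hat k$ has no zero in $[-R,R]^2$. By Wiener's lemma $\psi=g*k$ for some $g\in L^1$, and Lemma~\ref{lem:fejer} gives \eqref{eq:wide} with $\Lambda=8\|g\|_1/\omega$. For the Gaussian we take $g(x)=g_1(x_1)g_1(x_2)$, where
\[
g_1=\sum_{j\ge0}\frac{(-\sigma^2/2)^j}{j!}\,\psi_1^{(2j)} .
\]
Then $\hat g_1(\zeta)=e^{\sigma^2\zeta^2/2}\hat\psi_1(\zeta)$, and $\|g_1\|_1\le e^{R^2\sigma^2/2}$ by Bernstein's inequality.

Now let $k$ be arbitrary. Suppose that for every $j\in\mathbb N$ some $u_j\in\A$ violates \eqref{eq:wide} with $\Lambda=j$. Then $u_j\ne z$, and we set $\nu_j=(u_j-z)/\|u_j-z\|_1$. From $E(u_j)\ge0$ and from Lemma~\ref{lem:fejer}, respectively, we obtain
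\begin{equation}\label{eq:contra}
\|k*\nu_j\|_1\le\frac5{j\omega},\qquad\|\psi*\nu_j\|_1\ge\frac18 .
\end{equation}
The negative parts $\nu_j^-$ are supported in a fixed closed ball $B$ about the origin that contains the support of $z$. The positive parts are tight. To see this, choose $T_0$ with $\int_{|t|\le T_0}k\ge1/2$. Then
\[
\frac12\int_{|x|>T+T_0}\nu_j^+\le\int_{|x|>T}k*\nu_j^+\le\|k*\nu_j\|_1+\int_{|x|>T}k*\nu_j^-,
\]
and the last term tends to $0$ as $T\to\infty$, uniformly in $j$. Along a subsequence, therefore, $\nu_j^\pm$ converge against bounded continuous functions to finite nonnegative measures $\nu^\pm$, with $\nu^-$ supported in $B$.

By \eqref{eq:contra}, $\hat k\,\widehat{\nu^+}=\hat k\,\widehat{\nu^-}$. So $\widehat{\nu^+}$ agrees near the origin with the smooth function $\widehat{\nu^-}$. A finite nonnegative measure whose Fourier transform is smooth near the origin has moments of all orders, given by the derivatives there. Hence $\nu^+$ and $\nu^-$ have the same moments. The growth of $\int|x|^{2m}\,d\nu^+$ as $m\to\infty$ then shows that $\nu^+$ is supported in $B$. By the Weierstrass approximation theorem, $\nu^+=\nu^-=:\nu$.

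The nonnegative functions $\psi*\nu_j^\pm$ now converge pointwise to $\psi*\nu$, and their integrals converge to $\int\psi*\nu$. By Scheff\'e's lemma they converge in $L^1$. Thus $\|\psi*\nu_j\|_1\to0$, contradicting \eqref{eq:contra}.
\end{proof}

\begin{corol}\label{cor:wide}
Let $z$ be any bar code and $k$ any kernel. Choose $\omega$ with $z\in\G_\omega$, and let $\lambda\ge\Lambda$, with $\Lambda$ as in Theorem~\ref{thm:wide}. Then $\Fb$ is faithful to $z$ at $\lambda$. Moreover, for any $f\in L^1(\R^2)$, every $u\in\A$ with $\Fb(u)\le\Fb(z)$ satisfies
\[
\|u-z\|_1\le2\lambda\omega\,\|f-k*z\|_1 .
\]
\end{corol}
\begin{proof}
By the triangle inequality, $\Fb(u)\le\Fb(z)$ implies $P(u)-P(z)+\lambda\|k*w\|_1\le2\lambda\|f-k*z\|_1$. Now apply \eqref{eq:wide}.
\end{proof}

\begin{remark}
The Gaussian threshold has the correct form, and some condition on $\hat k$ is needed for uniformity. Let $q(t)=(-1)^{\lfloor t/\omega\rfloor}$. Compare the checkerboard $\frac12(1+q(x_1)q(x_2))$ with the stripes $\frac12(1+q(x_1))$, both truncated to $[0,2\ell\omega]^2$, and let $\ell\to\infty$. The stripes save perimeter $1/\omega$ per unit area. So any $\lambda$ at which $\Fb$ is faithful to all of $\G_\omega$ satisfies
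\[
\lambda\,\operatorname{mean}|k*w_\infty|\ge\frac1\omega,\qquad w_\infty=\tfrac12q(x_1)(1-q(x_2)).
\]
The periodic function $w_\infty$ has mean square $1/2$ and contains only frequencies with $|\zeta_1|\ge\pi/\omega$. For the Gaussian, Parseval's identity gives
\[
\lambda\ge\frac{\sqrt2}\omega\,e^{\pi^2\sigma^2/(2\omega^2)} .
\]
The logarithm of $\omega$ times the optimal threshold is therefore of order $\sigma^2/\omega^2$ for $\sigma\ge\omega$. For the uniform kernel on a square of side $2\omega$ we have $k*w_\infty=0$, and no single $\lambda$ works.
\end{remark}

\section{Discussion}

The convex functional $F_3$ fails at a diagonal contact because it can smear an edge into gray and shorten the perimeter at negligible cost. The binary constraint prevents this. With it, every bar code is recovered from every kernel, the largest width that guarantees a uniform threshold on $\B_\omega$ is exactly $\omega/2$, and narrow kernels leave the threshold for matrix codes unchanged. We leave the following points open.
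\begin{itemize}
\item The largest width for which the threshold on $\G_\omega$ is always $4/\omega$ lies between $\omega/4$ and $\omega/2$, by Corollary~\ref{cor:grid} and Remark~\ref{rem:domino}. We have not determined it, and we have not optimized the constant in $R$.
\item Our theorems describe global minimizers of a nonconvex problem and do not provide an efficient algorithm. By Lemma~\ref{lem:convex}, no convex extension of the perimeter can replace the constraint while the fidelity term is kept. Lemma~\ref{lem:penalty} gives an exact formulation on a convex set, and the behavior of descent methods for it deserves study.
\item If the scan is blurred by a kernel $k'$ other than $k$, Corollary~\ref{cor:wide} bounds the error by $2\lambda\omega\|(k'-k)*z\|_1$. We do not treat joint minimization over the image and the kernel.
\end{itemize}

\appendix
\section{Approximation of binary images by bar codes}

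We use the coarea formula and the lower semicontinuity of $P$ as stated in \cite[Appendix A]{CGO}. The following consequence is standard.

\begin{lemma}\label{lem:approx}
For every $u\in\A$ there are $u_j\in\B$ with $u_j\to u$ in $L^1(\R^2)$ and $P(u_j)\to P(u)$.
\end{lemma}
\begin{proof}
Let $\e>0$. Multiplying $u$ by a wide cutoff function gives a compactly supported $v_0\in BV(\R^2;[0,1])$ with $\|v_0-u\|_1<\e^2$ and $P(v_0)<P(u)+\e$. Let $v$ be obtained by averaging $v_0$ over the cells of a square grid of mesh $\delta$, with $\delta$ so small that $\|v-u\|_1<\e^2$. If $\mathbf e_1,\mathbf e_2$ are the coordinate vectors, then
\[
P(v)=\frac1\delta\sum_{i=1}^2\|v(\cdot+\delta\mathbf e_i)-v\|_1\le\frac1\delta\sum_{i=1}^2\|v_0(\cdot+\delta\mathbf e_i)-v_0\|_1\le P(v_0).
\]
For $0<t<1$ the function $v^t=\chi_{\{v>t\}}$ belongs to $\B$. Since $u$ is binary,
\[
\int_0^1\Big(P(v^t)+\frac1\e\|v^t-u\|_1\Big)\,dt=P(v)+\frac1\e\|v-u\|_1<P(u)+2\e .
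\]
Choose $t$ at which the integrand is less than $P(u)+2\e$. Letting $\e\to0$ gives $L^1$ convergence and $\limsup P(u_j)\le P(u)$. Lower semicontinuity completes the proof.
\end{proof}

\end{document}
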